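# Identifiability for Reinforced Stochastic Processes on Partially Observed Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of reinforced stochastic processes with one leading subgroup, initial inclinations in $(0,1)$, and step sizes $r_n=cn^{-\gamma}+O(n^{-2\gamma})$, $\gamma\in(1/2,1]$. Only the actions of some agents are recorded. With each network we associate an explicit rational matrix function $\Psi$. Consider two networks that share their step sizes, their observed agents and the initial inclinations of those agents. We prove that, conditionally on non-polarization, the laws of the two infinite records are equivalent if the functions $\Psi$ agree, and mutually singular otherwise. The number of hidden agents and the Jordan structure are arbitrary. The criterion reveals a phase transition. For $\gamma<1$, the actions of one agent have a law equivalent to that of an isolated urn exactly when the agents above it form a simple chain, of any length. For $\gamma=1$, the actions of the leaves identify a tree hierarchy among all trees, including its weights, on the non-polarization event. The main step is to show that the exact nonlinear filter for the hidden agents differs from a Kalman filter by square-summable errors on that event.

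*MSC:* Primary 60K35, 60G30; secondary 60G35, 62M15, 91D30.

*Keywords:* interacting urns, hierarchical network, hidden agents, absolute continuity, filtering.

## 1. Introduction

Data on a hierarchical system are often collected at its lowest level. One sees the choices of users or employees, while those who influence them go unrecorded. It may not even be known how many such agents there are. Before any statistical procedure is designed, one should therefore ask which features of the hierarchy leave a trace in the record.

We study this question for reinforced dynamics. The single-agent model is the time-dependent Pólya urn [16]. Mean-field systems of such urns were analyzed in [9], and the paper [1] introduced the following network model. The agents form a finite set $\mathcal V=\{1,\dots,N\}$, and $W=[w_{hj}]$ is a nonnegative matrix whose columns sum to one. Given the past $\mathcal F_n$, the actions $X_{n+1,j}\in\{0,1\}$ are independent, and
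$$
\mathbb P(X_{n+1,j}=1\mid\mathcal F_n)=\sum_h w_{hj}Z_{n,h},\qquad Z_{n+1}=(1-r_n)Z_n+r_nX_{n+1}. \tag{1.1}
$$
For irreducible $W$, the papers [1–4] established synchronization of the inclinations $Z_{n,j}$ to a common limit $Z_\infty$. For diagonalizable $W$ they also obtained central limit theorems and tests. Polarization, meaning $Z_\infty\in\{0,1\}$, was studied in [5].

Yang, Jiang, Hu and Bai [21] extended the theory to hierarchical, possibly non-diagonalizable networks. They showed that the leading subgroup alone determines $Z_\infty$, and they proposed tests of a hypothesized hierarchy. Their tests, like those of [1–3], use data from the whole network. Their work suggests the converse question: how much of the upper part of a hierarchy can be seen from below?

For stationary linear systems driven by Gaussian noise, such questions reduce to the factorization of a spectral density [6, 11]. Reconstruction with hidden nodes in linear systems is studied in [18, 19]. These results do not transfer to (1.1) through a central limit theorem. The actions are binary, the process is not stationary, and the noise variance depends on the hidden state. Effects too small to appear in a Gaussian limit could still accumulate along an infinite trajectory and separate two networks. The hard part of the problem is to prove that they do not.

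Our contributions are as follows. They hold under Assumptions 2.1 and 2.2, with the step sizes and the observed initial inclinations known.

a) *A complete invariant.* We construct a rational matrix function $\Psi$ that determines the equivalence class of the observed law, conditioned on non-polarization. Different functions give singular laws. For $\gamma<1$, and for $\gamma=1$ with $c\le1$, the equivalence also holds without conditioning.

b) *A phase transition in the visibility of the hierarchy.* For $\gamma<1$, we characterize all networks in which an observed agent cannot be told from an isolated urn. They include the top-down cascade of [21], whatever its depth and weights. For $\gamma=1$, distinct weighted trees observed at their leaves have singular conditional laws.

c) *Inference with hidden agents.* On the non-polarization event, an explicit test separates any two networks with different invariants. If $\gamma<1$, or if $\gamma=1$ and the spectrum is subcritical, explicit statistics recover $\Psi$ on that event without knowledge of the number of hidden agents.

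The comparison of measures through their one-step conditional laws follows Kakutani [13] and Kabanov, Liptser and Shiryaev [12]. The linear filter is that of Kalman and Bucy [14]. To compare it with the exact filter, we condition on all actions except one hidden action, a device familiar from Stein's method for spin systems [8].

Section 2 fixes the notation. Section 3 states the main results, and Section 4 proves them. Section 5 treats inference and the two examples of [21]. Auxiliary lemmas are proved in the Appendix.

## 2. Notation and Assumptions

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf e_j$ for the coordinate vectors. A scalar added to a matrix stands for that multiple of the identity. The constant $C$ may change from line to line.

**Assumption 2.1.** We have $r_n\in(0,1)$ and $n^\gamma r_n-c=O(n^{-\gamma})$, where $c>0$ and $1/2<\gamma\le1$.

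**Assumption 2.2.** The eigenvalue $1$ of $W$ is simple, and $Z_0\in(0,1)^N$ is deterministic.

For $\gamma=1$, Assumption 2.1 is the step-size condition of [21]. For $\gamma<1$ it adds a rate of convergence. The eigenvalue condition says that there is exactly one irreducible leading subgroup, so it covers every matrix considered in [21]. Every finite history of actions has positive probability.

Set $P=W^\top$ and $L=I-P$, and let $\pi$ be the probability vector with $\pi^\top L=0$. Let $\tau<1$ be the largest real part of the other eigenvalues of $W$, with $\tau=-\infty$ if $N=1$. Put
$$
\bar r_n=c(n+1)^{-\gamma},\qquad t_n=\sum_{k<n}r_k,\qquad \kappa=\begin{cases}0,&\gamma<1,\\ (2c)^{-1},&\gamma=1.\end{cases}
$$
With $\theta_n=\bar r_n+(n+1)^{\gamma-1}1_{\{\gamma<1\}}$, we have
$$
r_n=\bar r_n(1+O(\theta_n)),\qquad \bar r_{n+1}-\bar r_n=-\bar r_n^2\,(2\kappa+O(\theta_n)). \tag{2.1}
$$

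**The observations.** Let $O\subseteq\mathcal V$ be the nonempty set of observed agents, let $H=\mathcal V\setminus O$, and fix $o\in O$. Subscripts $O,H$ select blocks, and $I_O,I_H$ are the coordinate projections. Write
$$
Y_n=X_{n,O},\qquad U_n=Z_{n,O},\qquad \mathcal Y_n=\sigma(Y_1,\dots,Y_n).
$$
Since $U_0$ is known, $U_n$ is $\mathcal Y_n$-measurable. Let $\mu$ be the law of $(Y_n)_{n\ge1}$. Define
$$
\mathcal E=\{U_n\to z\mathbf 1\text{ for some }z\in(0,1)\},\qquad \mu^\circ=\mu(\,\cdot\mid\mathcal E).
$$
We check in Section 4.1 that $\mathcal E=\{0<Z_\infty<1\}$ almost surely and that $\mu(\mathcal E)>0$.

*Whenever two networks are compared, they share $(r_n)$, $O$ and $U_0$.* Their matrices, hidden sets and hidden initial inclinations may all differ. Objects of the second network carry a prime.

**The filter.** Let $R$ be a matrix whose rows form an orthonormal basis of the span of the rows of $P_{OH}L_{HH}^k$, $k\ge0$. Put $A=RL_{HH}R^\top$ and $B=P_{OH}R^\top$. Then
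$$
RR^\top=I,\qquad RL_{HH}=AR,\qquad P_{OH}=BR,
$$
and the pair $(B,A)$ is observable, that is, $\bigcap_k\ker BA^k=\{0\}$. For an observable pair, the Riccati equation
$$
(\kappa-A)\Sigma+\Sigma(\kappa-A)^\top+I-\Sigma B^\top B\Sigma=0
$$
has a unique positive definite solution [14]. With $K=\Sigma B^\top$ and $F=-A-KB$, the equation takes the two forms
$$
(F+\kappa)\Sigma+\Sigma(F+\kappa)^\top=-I-KK^\top,\qquad A\Sigma-\Sigma F^\top-2\kappa\Sigma=I. \tag{2.2}
$$
By the first form, every eigenvalue of $F$ has real part less than $-\kappa$. If $H=\emptyset$ or $P_{OH}=0$, these matrices are empty and the terms containing them vanish.

Starting from $V_0=0$, define
$$
q_n=P_{OO}U_n+BV_n,\qquad V_{n+1}=V_n+r_n\big[-AV_n+RP_{HO}U_n+K(Y_{n+1}-q_n)\big]. \tag{2.3}
$$
Let $q_n^*$ be $q_n$ with each coordinate truncated to $[\frac1{n+3},1-\frac1{n+3}]$, and let $f(y,q)=\prod_iq_i^{y_i}(1-q_i)^{1-y_i}$. Define a probability measure $\nu$ on observed sequences by
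$$
\nu(Y_{n+1}=y\mid\mathcal Y_n)=f(y,q_n^*).
$$
We write $\mu_n$ and $\nu_n$ for the probabilities that $\mu$ and $\nu$ assign to the observed word $(Y_1,\dots,Y_n)$.

**The invariants.** Define the rational matrix functions
$$
\Psi(s)=P_{OO}+B(s-F)^{-1}\big[RP_{HO}+K(s+L_{OO})\big], \tag{2.4}
$$
$$
G(s)=I_O(s+L)^{-1},\qquad \Phi(s)=G(s-\kappa)\,G(-s-\kappa)^\top. \tag{2.5}
$$
The function $\Psi$ does not depend on the choice of $R$. We call it the *apparent interaction matrix*. If every agent is observed, then $\Psi\equiv W^\top$.

## 3. Main Results

Assumptions 2.1 and 2.2 are in force for every network below.

### 3.1 Equivalence and Singularity of the Observed Laws

The likelihood $\mu_n$ is a sum over $2^{n|H|}$ hidden histories. The first result replaces it by the explicit product $\nu_n$.

**Theorem 3.1 (Reduction of the likelihood).** We have $\mu^\circ\ll\nu$. Moreover, $\mu^\circ$-almost surely, $\mu_n/\nu_n$ converges to a limit in $(0,\infty)$.

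**Theorem 3.2 (Dichotomy).** For any two networks, the following holds.

(a) If $\Psi=\Psi'$, then $\mu^\circ$ and $\mu'^\circ$ are mutually absolutely continuous.

(b) If $\Psi\ne\Psi'$, then $\mu^\circ$ and $\mu'^\circ$ are mutually singular. More precisely,
$$
\limsup_n\frac1{t_n}\log\frac{\nu_n'}{\nu_n}<0\quad\mu^\circ\text{-a.s.},\qquad \liminf_n\frac1{t_n}\log\frac{\nu_n'}{\nu_n}>0\quad\mu'^\circ\text{-a.s.}
$$

(c) If $\gamma<1$, or if $\gamma=1$ and $c\le1$, then $\mu$ and $\mu'$ are mutually absolutely continuous if and only if $\Psi=\Psi'$.

We call two networks *indistinguishable* when $\Psi=\Psi'$. Their laws need not be equal, but no test separates them with vanishing errors (Corollary 5.1). The next result allows this to be checked without solving the Riccati equation.

**Theorem 3.3 (Spectral form of the criterion).** If $\Psi=\Psi'$, then $\Phi=\Phi'$. The converse holds if $\max(\tau,\tau')\le1-\kappa$.

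The last condition is automatic for $\gamma<1$. For $\gamma=1$, it is the range covered by the central limit theorems of [21].

### 3.2 Visibility of the Hierarchy

Call $h$ a *superior* of $j$ if $h\ne j$ and $w_{hj}>0$. The *isolated urn* is the network with $N=1$.

**Theorem 3.4 (Invisible hierarchies).** Let $\gamma<1$ and $O=\{o\}$. The law $\mu$ is equivalent to the law of the isolated urn if and only if the agents above $o$ form a simple chain. This means that there are distinct agents $o=j_0,j_1,\dots,j_d$, $d\ge0$, such that $j_{k+1}$ is the only superior of $j_k$ for $k<d$, and $j_d$ has no superior.

A *tree hierarchy* has one agent $\ell$ without a superior. Every other agent $j$ has exactly one superior $j^+$, with weight $\alpha_j=w_{j^+j}\in(0,1]$, and the successive superiors of $j$ lead to $\ell$. Agents that lie on no path from $O$ to $\ell$ do not affect $\mu$, and we discard them. Thus all leaves are observed.

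For $i,j\in O$, let $i\wedge j$ be the first common vertex of their paths to $\ell$. Let $\mathcal M(i,j)$ be the multiset of edge weights on the path from $i$ to $i\wedge j$.

**Theorem 3.5 (Phase transition for trees).** Consider two tree hierarchies.

(a) If $\gamma=1$, then for every $c>0$ they are indistinguishable if and only if they are isomorphic as weighted rooted trees, by a map fixing each agent of $O$.

(b) If $\gamma<1$, they are indistinguishable if and only if $\mathcal M(i,j)=\mathcal M'(i,j)$ for all $i,j\in O$.

**Remark 3.1.** For $\gamma<1$, everything above the lowest common ancestor of $O$ is invisible. The weights along an unbranched path with hidden interior vertices can also be permuted freely. These facts resemble Burke's output theorem [7] and Weber's interchangeability theorem [20] for queues in series. Linear transformations of two Brownian motions that are again Brownian, a Gaussian counterpart of the first fact, are studied in [10].

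**Remark 3.2.** Part (a) compares trees with trees, and this restriction is needed. Let $\gamma=c=1$ and $N=2$, with all entries of $W$ equal to $1/2$ and one agent observed. Then $\tau=0$ and $\Phi(s)=(1/4-s^2)^{-1}$, as for the isolated urn.

## 4. Proofs of Main Results

### 4.1 Proof Framework

Put $p_n=PZ_n$, $\xi_n=X_{n+1}-p_n$, and
$$
\widetilde Z_n=\pi^\top Z_n,\qquad \widehat Z_n=Z_n-\widetilde Z_n\mathbf 1,\qquad \varepsilon_n=RZ_{n,H}-V_n.
$$
The $\xi_n$ are bounded martingale differences, and $\widetilde Z_n$ is a martingale. From (1.1) and (2.3),
$$
Z_{n+1}=(I-r_nL)Z_n+r_n\xi_n, \tag{4.1}
$$
$$
p_{n,O}=q_n+B\varepsilon_n,\qquad \varepsilon_{n+1}=(I+r_nF)\varepsilon_n+r_n(R\xi_{n,H}-K\xi_{n,O}). \tag{4.2}
$$

Let $a=\gamma/2$ if $\gamma<1$. If $\gamma=1$, fix $0<a<\min\{1/2,c(1-\tau)\}$, small enough for both networks when two are compared. Set $\sigma_n=(n+1)^{-a}$.

We shall restart the system at a time $n_0\ge0$ from deterministic values $Z_{n_0}\in(0,1)^N$ and $V_{n_0}$. The filtrations are then generated by the actions after time $n_0$. Call the start *$M$-regular* if
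$$
|\widehat Z_{n_0}|\le M\sigma_{n_0},\qquad |\varepsilon_{n_0}|\le M\bar r_{n_0}^{1/2}.
$$
The original start is $M$-regular for some $M$. Apply Lemma A.1 to (4.2) and to the projection of (4.1) on $\{x:\pi^\top x=0\}$. For every $p\ge2$ we obtain
$$
\|\widehat Z_n\|_p\le C\sigma_n,\qquad \|\varepsilon_n\|_p\le C\bar r_n^{1/2}\qquad(n\ge n_0), \tag{4.3}
$$
uniformly over $M$-regular starts.

By the Borel–Cantelli lemma, $Z_n\to Z_\infty\mathbf 1$ and $q_n\to Z_\infty\mathbf 1$ almost surely. Also,
$$
\mathbb E[\widetilde Z_{n+1}(1-\widetilde Z_{n+1})\mid\mathcal F_n]\ge(1-r_n^2)\widetilde Z_n(1-\widetilde Z_n),
$$
so $\mu(\mathcal E)>0$.

The series $\sum\bar r_n$ diverges, so (4.3) is too weak to give absolute continuity. The key estimate says that the part of $\varepsilon_n$ that can be predicted from the observations is much smaller. For $\delta\in(0,1/4)$, put
$$
\mathcal A_n=\{2\delta\le U_{n,o}\le1-2\delta\}\in\mathcal Y_n.
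$$

**Theorem 4.1.** For all $M$ and $\delta$ there is $C<\infty$ such that every $M$-regular start satisfies
$$
\sum_{n\ge n_0}\big\|1_{\mathcal A_n}\mathbb E[\varepsilon_n\mid\mathcal Y_n]\big\|_2^2\le C.
$$

This bound gives Theorem 3.1. Its uniformity in $n_0$, together with a zero–one law, gives Theorem 3.2(a).

### 4.2 Detailed Proof

**Proof of Theorem 4.1.** All constants are independent of the $M$-regular start. By (4.3), it suffices to treat $n$ larger than a fixed threshold.

*Step 1: a window.* Fix a small $\eta>0$ and set
$$
m^*=\begin{cases}\lceil n-n^{\gamma+\eta}\rceil,&\gamma<1,\\ \lceil n^{1-\eta}\rceil,&\gamma=1,\end{cases}\qquad m=\max(n_0,m^*).
$$
Write $x\lesssim y$ if $x\le Cn^{C_0\eta}y$, where $C_0$ is an absolute constant. Then
$$
n-m\lesssim\bar r_n^{-1},\qquad \bar r_m\lesssim\bar r_n,\qquad \sigma_m\lesssim\sigma_n,\qquad \theta_m\lesssim\theta_n.
$$
Note also that $\bar r_n^{1/2}\le C\sigma_n$. By (4.3) and Burkholder's inequality for $\widetilde Z$,
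$$
\|Z_{j,i}-Z_{k,h}\|_p\lesssim\sigma_n\qquad(m\le j,k\le n,\ \ i,h\in\mathcal V). \tag{4.4}
$$
By convexity, either inclination in (4.4) may be replaced by the corresponding coordinate of $p_j$ or $p_k$.

*Step 2: changing one hidden action.* For $j>k$, put $\omega_{k,j}=r_k\prod_{l=k+1}^{j-1}(1-r_l)$. For $m\le k<n$ and $h\in H$, define
$$
S_{k,h}=\xi_{k,h}-\sum_{j,i}\omega_{k,j}P_{ih}\,\xi_{j,i}.
$$
In this step, sums run over $k<j<n$ and $i\in\mathcal V$. We claim that
$$
\big\|1_{\mathcal A_n}\mathbb E[S_{k,h}\mid\mathcal Y_n]\big\|_2\lesssim\bar r_n^{1/2}\sigma_n. \tag{4.5}
$$

Let $\mathcal R$ be generated by all actions up to time $n$ except $X_{k+1,h}$. Then $\mathcal Y_n\subseteq\mathcal R$, and $p_{k,h}$ is $\mathcal R$-measurable. Change $X_{k+1,h}$ from $0$ to $1$ and keep all other actions fixed. This increases $Z_{j,h}$ by $\omega_{k,j}$ and changes no other agent's inclination. Hence $p_{j,i}$ takes one of two $\mathcal R$-measurable values,
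$$
p^0_{j,i}\qquad\text{and}\qquad p^1_{j,i}=p^0_{j,i}+\omega_{k,j}P_{ih}.
$$
By Bayes' formula, the log-odds of $\{X_{k+1,h}=1\}$ given $\mathcal R$ equal $\log\frac{p_{k,h}}{1-p_{k,h}}+\Lambda$, where
$$
\Lambda=\sum_{j,i}\log\frac{f(X_{j+1,i},p^1_{j,i})}{f(X_{j+1,i},p^0_{j,i})}.
$$
The logistic function has a bounded second derivative, so
$$
\mathbb E[\xi_{k,h}\mid\mathcal R]=p_{k,h}(1-p_{k,h})\Lambda+O(\Lambda^2).
$$

Let $\mathcal B$ be the event that $p_j\in[\delta,1-\delta]^N$ for all $m\le j<n$. Set $v_{j,i}=\max\{p_{j,i}(1-p_{j,i}),\delta/2\}$ and
$$
M_1=\sum_{j,i}\omega_{k,j}P_{ih}\frac{\xi_{j,i}}{v_{j,i}},\qquad M_2=\sum_{j,i}\omega_{k,j}P_{ih}\Big(\frac{v_{k,h}}{v_{j,i}}-1\Big)\xi_{j,i}.
$$
Put $\Omega=\sum_j\omega_{k,j}^2$, so that $\Omega\lesssim\bar r_n$.

We have $\partial_p\log f(x,p)=(x-p)/(p(1-p))$, and $\omega_{k,j}\le\delta/2$ for large $n$. Taylor expansion at the actual value $p_{j,i}$ therefore gives $\Lambda=M_1+O(\Omega)$ on $\mathcal B$. Consequently, on $\mathcal B$,
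$$
\Big|\mathbb E[\xi_{k,h}\mid\mathcal R]-\sum_{j,i}\omega_{k,j}P_{ih}\xi_{j,i}\Big|\le C\big(|M_2|+M_1^2+\Omega+\Omega^2\big). \tag{4.6}
$$
Both $M_1$ and $M_2$ are sums of martingale differences. Thus $\|M_1^2\|_2\le C\Omega\lesssim\bar r_n$. Since $|v_{k,h}/v_{j,i}-1|\le C|p_{k,h}-p_{j,i}|$, the bound (4.4) gives $\|M_2\|_2\lesssim\bar r_n^{1/2}\sigma_n$.

Outside $\mathcal B$, the left side of (4.6) is at most $1+N\sum_j\omega_{k,j}\lesssim1$. On $\mathcal A_n\setminus\mathcal B$, some $p_{j,i}$ with $m\le j<n$ differs from $U_{n,o}$ by more than $\delta$. If $C_0\eta<a/2$, then (4.4) with large $p$ and a union bound give $\mathbb P(\mathcal A_n\setminus\mathcal B)\le Cn^{-4}$.

So the left side of (4.6), multiplied by $1_{\mathcal A_n}$, has $L^2$ norm $\lesssim\bar r_n^{1/2}\sigma_n$. Conditioning on $\mathcal Y_n\subseteq\mathcal R$ proves (4.5).

*Step 3: approximating $\varepsilon_n$ by the variables $S_{k,h}$.* Fix a unit vector $b_n$, and define $b_k=(I+r_kF^\top)b_{k+1}$ for $m\le k<n$. By Lemma A.1, there is $\beta>0$ such that
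$$
|b_k|\le C(\bar r_n/\bar r_k)^{1/2}e^{-\beta(t_n-t_k)}. \tag{4.7}
$$
By (4.2),
$$
b_n^\top\varepsilon_n=b_m^\top\varepsilon_m+\sum_{k=m}^{n-1}\big[r_kb_{k+1}^\top R\xi_{k,H}-(r_kB\Sigma b_{k+1})^\top\xi_{k,O}\big]. \tag{4.8}
$$

Define the deterministic quantities
$$
\chi_k=\min(1,t_k-t_m),\qquad g_k=\chi_k\bar r_k\Sigma b_k,\qquad d_k=\frac{g_{k+1}-g_k}{r_k}+Ag_k.
$$
Define $\phi_k,u_k\in\mathbb R^H$ by
$$
\phi_m=0,\qquad \phi_{k+1}=(I-r_kL_{HH})\phi_k+r_kR^\top d_k,\qquad u_k=R^\top d_k+P_{HH}\phi_k.
$$
The sequences $R\phi_k$ and $g_k$ satisfy the same recursion and vanish at $m$, so they are equal. Also $\phi_{k+1}=(1-r_k)\phi_k+r_ku_k$, so $\phi_j=\sum_{k=m}^{j-1}\omega_{k,j}u_k$. Write $S_k=(S_{k,h})_{h\in H}$. Interchanging the sums and using $P_{OH}=BR$, we obtain
$$
\sum_{k=m}^{n-1}u_k^\top S_k=\sum_{k=m}^{n-1}\big[d_k^\top R\xi_{k,H}-(Bg_k)^\top\xi_{k,O}\big]. \tag{4.9}
$$

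We now compare the coefficients in (4.8) and (4.9). Since $|\chi_{k+1}-\chi_k|\le r_k$, we always have
$$
|d_k|+|g_k|\le C\bar r_k|b_{k+1}|.
$$
If $t_k\ge t_m+1$, then (2.1) gives
$$
d_k=\bar r_k\big[-2\kappa\Sigma-\Sigma F^\top+A\Sigma+O(\theta_k)\big]b_{k+1}.
$$
For these $k$, the second identity in (2.2) yields
$$
|d_k-r_kb_{k+1}|+|g_k-r_k\Sigma b_{k+1}|\le C\bar r_k\theta_k|b_{k+1}|.
$$
Subtract (4.9) from (4.8). By orthogonality of martingale differences, (4.3) and (4.7),
$$
\begin{aligned}
\Big\|b_n^\top\varepsilon_n-\sum_ku_k^\top S_k\Big\|_2^2
&\le C\bar r_m|b_m|^2+C\!\!\sum_{k:\,t_k<t_m+1}\!\!\bar r_k^2|b_{k+1}|^2+C\sum_k\bar r_k^2\theta_k^2|b_{k+1}|^2\\
&\le C\bar r_n\big(e^{-2\beta(t_n-t_m)}+\theta_m^2\big).
\end{aligned} \tag{4.10}
$$

*Step 4: summation.* The matrices $I-r_kL_{HH}$ are substochastic, and $|d_k|\le C\bar r_k$. Hence $|\phi_k|\le C\sum_{l=m}^{n-1}\bar r_l^2\lesssim\bar r_n$, and $\sum_k|u_k|\lesssim1$. Combine (4.5) and (4.10), letting $b_n$ run through an orthonormal basis. This gives
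$$
\big\|1_{\mathcal A_n}\mathbb E[\varepsilon_n\mid\mathcal Y_n]\big\|_2^2\le C\bar r_n\Big[e^{-2\beta(t_n-t_{n_0})}+e^{-2\beta(t_n-t_{m^*})}+n^{C_0\eta}(\sigma_n^2+\theta_n^2)\Big].
$$
The first term has a sum over $n\ge n_0$ that is bounded uniformly in $n_0$. The second is $O(n^{-1-2\beta c\eta})$ if $\gamma=1$, and decays faster than any power if $\gamma<1$. Finally,
$$
\bar r_n(\sigma_n^2+\theta_n^2)=\begin{cases}O(n^{-2\gamma}+n^{\gamma-2}),&1/2<\gamma<1,\\ O(n^{-1-2a}),&\gamma=1.\end{cases}
$$
All these exponents are less than $-1$, so the third term is summable for small $\eta$. ∎

**Proof of Theorem 3.1.** Consider any $M$-regular start. Let $\mathrm{KL}_n$ be the relative entropy of the conditional law of $Y_{n+1}$ given $\mathcal Y_n$ with respect to $f(\cdot,q_n^*)$. Put
$$
\mathcal A_n^*=\mathcal A_n\cap\{q_n\in[\delta,1-\delta]^O\}.
$$
By (4.2),
$$
\mathbb P(Y_{n+1}=y\mid\mathcal Y_n)=\mathbb E[f(y,q_n+B\varepsilon_n)\mid\mathcal Y_n].
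$$
On $\mathcal A_n^*$, for $n\ge1/\delta$, we have $q_n^*=q_n$ and $f(y,q_n)\ge\delta^{|O|}$. Expand the polynomial $f(y,\cdot)$ at $q_n$, and bound relative entropy by the chi-squared divergence. On this event we get
$$
\mathrm{KL}_n\le C\big|\mathbb E[\varepsilon_n\mid\mathcal Y_n]\big|^2+C\,\mathbb E[|\varepsilon_n|^4\mid\mathcal Y_n]. \tag{4.11}
$$
Theorem 4.1, (4.3) and $\sum\bar r_n^2<\infty$ now give
$$
\mathbb E\sum_{n\ge\max(n_0,1/\delta)}1_{\mathcal A_n^*}\mathrm{KL}_n\le C_1(M,\delta). \tag{4.12}
$$

Return to the original start. Fix $n_1\ge1/\delta$, and let $T$ be the first $n\ge n_1$ at which $\mathcal A_n^*$ fails. The finitely many terms $\mathrm{KL}_n$ with $n<n_1$ are bounded. By Lemma A.2, the restriction of $\mu$ to $\{T=\infty\}$ is absolutely continuous with respect to $\nu$. Countably many choices of $(\delta,n_1)$ cover $\mathcal E$ almost surely, so $\mu^\circ\ll\nu$.

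Finally, $\mu_n/\nu_n$ is a positive $\nu$-martingale, and its reciprocal is a positive $\mu$-martingale. Both therefore have finite limits $\mu^\circ$-almost surely. ∎

**Proof of Theorem 3.2.** We begin with two properties of the filter.

First, let $\zeta_n=V_n-KU_n$, $D=P_{OO}+BK$ and $Q=FK+RP_{HO}+KL_{OO}$. Along every observed sequence, (2.3) becomes
$$
\zeta_{n+1}=(I+r_nF)\zeta_n+r_nQU_n,\qquad q_n=DU_n+B\zeta_n. \tag{4.13}
$$
Moreover, $\Psi(s)=D+B(s-F)^{-1}Q$.

Second, run the filter of the first network on data from the second. Since $P\mathbf 1=\mathbf 1$, the values $U_n=Y_{n+1}=\mathbf 1$ and $V_n=R\mathbf 1$ give $q_n=\mathbf 1$ and make the bracket in (2.3) vanish. Hence $x_n=V_n-\widetilde Z_n'R\mathbf 1$ satisfies
$$
x_{n+1}=(I+r_nF)x_n+r_n\big(K\xi'_{n,O}-R\mathbf 1\,\pi'^\top\xi_n'+O(|\widehat Z_n'|)\big).
$$
By Lemma A.1, in the second network,
$$
\|U_n-\widetilde Z_n'\mathbf 1\|_p+\|V_n-\widetilde Z_n'R\mathbf 1\|_p\le C\sigma_n. \tag{4.14}
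$$
In particular, $q_n\to Z_\infty'\mathbf 1$ almost surely under $\mu'$. The same holds with the networks exchanged.

*Part (a).* If $\Psi=\Psi'$, then $D=D'$ and $BF^jQ=B'F'^jQ'$ for all $j\ge0$. Each product $\prod_l(I+r_lF)$ is a polynomial in $F$ whose coefficients depend only on the step sizes. So when (4.13) is solved, all input terms cancel in $q_n-q_n'$, and only the contributions of $\zeta_0,\zeta_0'$ remain. By Lemma A.1,
$$
|q_n-q_n'|^2\le C\bar r_ne^{-2\beta t_n}
$$
along every sequence, and this bound is summable.

Repeat the proof of Theorem 3.1 for the pair $(\mu',\nu)$, requiring both $q_n$ and $q_n'$ to lie in $[\delta,1-\delta]^O$. The only change is an additional term $C|q_n-q_n'|^2$ in (4.11). Thus $\mu'^\circ\ll\nu$.

Let $\mu(\mathcal N)=0$. We show that $\mu'^\circ(\mathcal N)=0$. For $\mu'^\circ$-almost every sequence $y$, the following three statements hold:

1. $U_n\to z_*\mathbf 1$ for some $z_*\in(0,1)$.
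2. $\nu(\mathcal N\mid\mathcal Y_n)\to1_{\mathcal N}(y)$.
3. Along some infinite set of times $n_0$, we have $|U_{n_0}-U_{n_0,o}\mathbf 1|+|V_{n_0}-U_{n_0,o}R\mathbf 1|=O(\sigma_{n_0})$.

The second follows from Lévy's zero–one law and $\mu'^\circ\ll\nu$. The third follows from (4.14) and Fatou's lemma.

Fix such a $y$, and put $\delta=\min(z_*,1-z_*)/4$. For $n_0$ as in statement 3, consider the hidden state
$$
z^\dagger=U_{n_0,o}\mathbf 1+R^\top(V_{n_0}-U_{n_0,o}R\mathbf 1)\in\mathbb R^H.
$$
It satisfies $Rz^\dagger=V_{n_0}$ and $|z^\dagger-U_{n_0,o}\mathbf 1|=O(\sigma_{n_0})$. For large $n_0$, Lemma A.3 provides hidden actions up to time $n_0$ such that $|Z_{n_0,H}-z^\dagger|\le C\bar r_{n_0}$.

Together with $y_1,\dots,y_{n_0}$, these actions form a history of the first network. This history has positive probability. It ends in an $M$-regular start, with $M$ independent of $n_0$. Let $\bar\mu$ be the law of the observed sequence given this history. Then $\bar\mu(\mathcal N)=0$.

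Let $T$ be the first $n\ge n_0$ at which $\mathcal A_n^*$ fails. The coordinates of $U_n$ and $q_n$ are within $C(|\widehat Z_n|+|\varepsilon_n|)$ of $\widetilde Z_n$, and $\widetilde Z_{n_0}\to z_*$. Apply Doob's inequality to $\widetilde Z$, and use (4.3) with large $p$ and a union bound over $n\ge n_0$. This shows that $\bar\mu(T=\infty)\ge1/2$ for large $n_0$.

Now apply Lemma A.2 to the future observations under $\bar\mu$ and under $\nu(\cdot\mid\mathcal Y_{n_0})(y)$, with the event $\mathcal N^c\cap\{T=\infty\}$. By (4.12),
$$
\nu(\mathcal N^c\mid\mathcal Y_{n_0})(y)\ge\tfrac14e^{-2C_1(M,\delta)}
$$
for infinitely many $n_0$. Statement 2 then forces $y\notin\mathcal N$. Hence $\mu'^\circ\ll\mu$, and so $\mu'^\circ\ll\mu^\circ$. Exchanging the networks completes part (a).

*Part (b).* We work in the first network and show that, almost surely on $\mathcal E$,
$$
\liminf_n\frac1{t_n}\sum_{k<n}|q_k-q_k'|^2>0. \tag{4.15}
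$$
By (4.1) and (4.13), the vector $x_n=(Z_n,\zeta_n,\zeta_n')$ satisfies
$$
x_{n+1}=(I+r_nJ)x_n+r_nJ_{\rm in}\xi_n,\qquad q_n-q_n'=J_{\rm out}x_n,
$$
with constant matrices such that
$$
J_{\rm out}(s-J)^{-1}J_{\rm in}=(\Psi(s)-\Psi'(s))G(s).
$$
This function is nonzero, because $G(s)$ has full row rank. Therefore the analytic function $\mathcal K(t)=J_{\rm out}e^{tJ}J_{\rm in}$ does not vanish identically on $[0,1]$.

Let $n_j=\min\{n:t_n\ge j\}$, and consider the block $n_j\le n<n_{j+1}$. Its step sizes are comparable to $r_{n_j}$, and its length is comparable to $1/r_{n_j}$. Uniformly within the block,
$$
\prod_{l=k+1}^{n-1}(I+r_lJ)=e^{(t_n-t_k)J}+o(1).
$$
Stack the vectors $q_n-q_n'$ over the block. Write the result as $\Xi_0+\Xi$, where $\Xi_0$ is its conditional mean given $\mathcal F_{n_j}$. The $n$th component of $\Xi$ is
$$
\sum_{k=n_j}^{n-1}r_kJ_{\rm out}\prod_{l=k+1}^{n-1}(I+r_lJ)\,J_{\rm in}\xi_k.
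$$
Burkholder's and Minkowski's inequalities give $\mathbb E[|\Xi|^4\mid\mathcal F_{n_j}]\le C$.

Suppose that $Z_{n_j}\in[\delta,1-\delta]^N$. By (1.1), all inclinations then stay a fixed distance from $0$ and $1$ throughout the block. So the conditional covariance of each $\xi_k$ is at least a fixed multiple of $I$. A Riemann sum gives, for large $j$,
$$
\mathbb E[|\Xi|^2\mid\mathcal F_{n_j}]\ge c_\delta\int_0^1\!\!\int_0^t|\mathcal K(t-u)|^2\,du\,dt>0.
$$
The conditional mean of $|\Xi_0+\Xi|^2$ is $|\Xi_0|^2+\mathbb E[|\Xi|^2\mid\mathcal F_{n_j}]$, and its conditional second moment is at most $C(|\Xi_0|^4+1)$. The Paley–Zygmund inequality gives $c_\delta'>0$, independent of $\Xi_0$ and $j$, with
$$
\mathbb P\big(|\Xi_0+\Xi|^2\ge c_\delta'\mid\mathcal F_{n_j}\big)\ge c_\delta'.
$$
The strong law for bounded martingale differences, applied to the indicators of these events, proves (4.15).

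Let $1-h_k=\sum_y\sqrt{f(y,q_k^*)f(y,q_k'^*)}$. Then $h_k\ge\frac12\max_i|q^*_{k,i}-q'^*_{k,i}|^2$. The process
$$
\sqrt{\nu_n'/\nu_n}\Big/\prod_{k<n}(1-h_k)
$$
is a positive $\nu$-martingale. By Theorem 3.1, it is bounded $\mu^\circ$-almost surely. Under $\mu^\circ$, both truncations are eventually inactive, by (4.3) and (4.14). Thus (4.15) gives the first limit in (b). The second follows by symmetry, and the two events are disjoint.

*Part (c).* Necessity follows from (b). For sufficiency, by (a), it remains to compare the laws on $\mathcal E^c$. If $\gamma<1$, Lemma A.4 shows that both restrictions are purely atomic, with the same atoms.

If $\gamma=1$ and $c\le1$, we use [5, Theorem 2.2]. It concerns a martingale $\widetilde Z_{n+1}=(1-r_n)\widetilde Z_n+r_n\widetilde X_{n+1}$ with $\widetilde X_{n+1}\in[0,1]$ and $0<\widetilde Z_0<1$. It states that the limit lies in $(0,1)$ almost surely if $r_n=O(t_{n+1}e^{-t_{n+1}})$. This condition holds here, since $t_n=c\log n+O(1)$. Hence $\mathcal E^c$ is null for both laws. ∎

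**Proof of Theorem 3.3.** This is the classical spectral factorization argument [6], with attention to the pole at $0$. Put $\Delta(s)=s+1-\Psi(s)$. By (2.4),
$$
\Delta(s)=\big[I-B(s-F)^{-1}K\big](s+L_{OO})-B(s-F)^{-1}RP_{HO}.
$$
If $z=(s+L)^{-1}x$, then
$$
(s+L_{OO})z_O=BRz_H+x_O,\qquad (s+A)Rz_H=RP_{HO}z_O+Rx_H.
$$
Substituting these relations gives
$$
\Delta(s)G(s)=\Theta(s):=I_O+B(s-F)^{-1}(RI_H-KI_O). \tag{4.16}
$$

We have $(RI_H-KI_O)I_O^\top=-\Sigma B^\top$. By (2.2),
$$
(RI_H-KI_O)(RI_H-KI_O)^\top=(s-\kappa-F)\Sigma+\Sigma(-s-\kappa-F)^\top.
$$
Expanding the product therefore yields $\Theta(s-\kappa)\Theta(-s-\kappa)^\top=I$. Hence
$$
\Phi(s)=\Delta(s-\kappa)^{-1}\big[\Delta(-s-\kappa)^{-1}\big]^\top, \tag{4.17}
$$
which proves the first assertion.

For the converse, multiply (4.16) on the right by $I_O^\top+I_H^\top R^\top K$. This gives
$$
\Delta(s)^{-1}=G(s)\big(I_O^\top+I_H^\top R^\top K\big).
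$$
If $\tau\le1-\kappa$, the only possible pole of $G$ in $\{\operatorname{Re}s>-\kappa\}$ is the simple pole at $0$, with residue $\mathbf 1\pi^\top$. Since $\Theta$ is analytic at $0$, (4.16) shows that $\Delta(0)\mathbf 1=0$. Likewise $\Delta'(0)\mathbf 1=0$. Thus $T=\Delta'\Delta^{-1}$ and $T^{-1}$ are analytic in $\{\operatorname{Re}s>-\kappa\}$.

If $\Phi=\Phi'$, then (4.17) gives $T(s-\kappa)T(-s-\kappa)^\top=I$. So $T$ is unitary on the line $\operatorname{Re}s=-\kappa$, and it has no pole there. The identity $T(s-\kappa)=[T(-s-\kappa)^{-1}]^\top$ excludes poles to the left of the line. Since $T$ is rational and tends to $I$ at infinity, $T\equiv I$. Hence $\Psi=\Psi'$. ∎

**Proof of Theorem 3.5.** For any agent $j$, let $G_j(s)=\mathbf e_j^\top(s+L)^{-1}$ and $\Phi_{jj}(s)=G_j(s-\kappa)G_j(-s-\kappa)^\top$. Set $\alpha_\ell=0$. Then
$$
(s+\alpha_j)G_j=\mathbf e_j^\top+\alpha_jG_{j^+},
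$$
and $G_j$ is supported on the path from $j$ to $\ell$. It follows that
$$
\Phi_{jj}(s)=\frac{1+\alpha_j^2\,\Phi_{j^+j^+}(s)}{(\alpha_j-\kappa)^2-s^2}, \tag{4.18}
$$
$$
\Phi_{ij}(s)=\Phi_{i\wedge j,\,i\wedge j}(s)\prod_{\alpha\in\mathcal M(i,j)}\frac{\alpha}{\alpha-\kappa+s}\prod_{\alpha\in\mathcal M(j,i)}\frac{\alpha}{\alpha-\kappa-s}. \tag{4.19}
$$

(a) Let $\kappa>0$ and write $x=-s^2$. As $x\to\infty$, (4.18) gives
$$
\Phi_{jj}=x^{-1}+\kappa(2\alpha_j-\kappa)x^{-2}+O(x^{-3}).
$$
So $\Phi_{jj}$ determines $\alpha_j$. If $\alpha_j=0$, then $j=\ell$. Otherwise (4.18) determines $\Phi_{j^+j^+}$, and we repeat the argument. Thus $\Phi$ determines the ordered list of weights from each observed agent to $\ell$.

By (4.19), $\Phi_{ij}$ vanishes at infinity to order exactly $2+\operatorname{dist}(i,j)$. Together with the depths of $i$ and $j$, this determines the depth of $i\wedge j$. So $\Phi$ determines how the paths merge, and hence the weighted tree. Theorem 3.3 gives necessity. Conversely, relabeling hidden agents does not change $\Psi$.

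(b) Let $\kappa=0$. Then $\Phi_{\ell\ell}=-s^{-2}$, and
$$
\frac{1-\alpha^2s^{-2}}{\alpha^2-s^2}=-s^{-2}.
$$
By (4.18), $\Phi_{jj}=-s^{-2}$ for every $j$. By (4.19), the multisets therefore determine $\Phi$. Conversely, the poles of $\Phi_{ij}$ in the open left half-plane, counted with multiplicity, are the numbers $-\alpha$ with $\alpha\in\mathcal M(i,j)$. Theorem 3.3 completes the proof. ∎

**Proof of Theorem 3.4.** By Theorems 3.2(c) and 3.3, equivalence to the isolated urn means that $\Phi(s)=-s^{-2}$. For a chain, this was just proved.

Conversely, suppose that $\Phi(i\omega)=\omega^{-2}$ for all real $\omega\neq0$. Letting $\omega\to0$ gives $|\pi|=1$. So $\pi=\mathbf e_\ell$ for an agent $\ell$ without superiors. We may assume that $o\ne\ell$.

Let $S_t$ and $S_t'$ be independent continuous-time Markov chains with generator $-L$, both started at $o$. They are absorbed at $\ell$ at times $T$ and $T'$, which have exponential tails. Put $\psi(t)=\mathbf e_o^\top e^{-tL}-\mathbf e_\ell^\top$, and let $\hat\psi$ be its Laplace transform. Then $G(s)=\mathbf e_\ell^\top/s+\hat\psi(s)$, so
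$$
0=\Phi(i\omega)-\omega^{-2}=|\hat\psi(i\omega)|^2-2\int_0^\infty\mathbb P(T>t)\frac{\sin\omega t}{\omega}\,dt.
$$
Integrate over $\omega$, using Plancherel's theorem and the Dirichlet integral. This gives
$$
\int_0^\infty\sum_{j\ne\ell}\mathbb P(S_t=j)^2\,dt=\int_0^\infty\mathbb P(T>t)\,\mathbb P(T\le t)\,dt,
$$
that is,
$$
2\,\mathbb E\int_0^{T\wedge T'}1_{\{S_t=S_t'\}}\,dt=\mathbb E|T-T'|. \tag{4.20}
$$

Let $g(j)$ be the mean absorption time from $j$. Then $\sum_hP_{jh}(g(j)-g(h))=1$ for $j\ne\ell$. Put $\varphi(i,j)=|g(i)-g(j)|$, and let $\mathcal G$ be the generator of the pair $(S,S')$. By the strong Markov property and Dynkin's formula,
$$
\mathbb E|T-T'|=\mathbb E\,\varphi(S_{T\wedge T'},S'_{T\wedge T'})=\mathbb E\int_0^{T\wedge T'}\mathcal G\varphi(S_t,S_t')\,dt.
$$
For $i,j\ne\ell$, the operator $\mathcal G$ annihilates $g(i)-g(j)$. So if $g(i)\ge g(j)$,
$$
\mathcal G\varphi(i,j)=2\sum_hP_{ih}\big(g(j)-g(h)\big)^++2\sum_hP_{jh}\big(g(h)-g(i)\big)^+. \tag{4.21}
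$$
This is nonnegative, and its first term is at least $2$ when $g(i)=g(j)$.

Let $\mathcal D$ be the set of states other than $\ell$ that can be reached from $o$. The pair spends positive expected time at every point of $\mathcal D^2$. Therefore (4.20) forces $\mathcal G\varphi(i,j)=2\cdot1_{\{i=j\}}$ on $\mathcal D^2$. By (4.21), this has three consequences:

- The function $g$ is injective on $\mathcal D$.
- No jump from $\mathcal D$ increases $g$ (take $i=j$).
- If $i,j\in\mathcal D$ and $g(i)>g(j)$, no jump from $i$ lands strictly below the level $g(j)$.

So each state of $\mathcal D$ can jump only to the next lower state of $\mathcal D\cup\{\ell\}$. This is a simple chain. ∎

## 5. Statistical Inference

### 5.1 Hypothesis Testing with Hidden Agents

Consider testing one network against another from $Y_1,\dots,Y_n$.

**Corollary 5.1.** If $\Psi\ne\Psi'$, the rule that selects the second network when $\nu_n'>\nu_n$ makes only finitely many errors, almost surely on $\mathcal E$, under either hypothesis. If $\Psi=\Psi'$, no sequence of tests has both error probabilities tending to zero.

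*Proof.* The first statement is Theorem 3.2(b). For the second, let $\mathcal C_n$ be rejection regions with $\mu(\mathcal C_n)\to0$. By Theorem 3.2(a), $\mu'^\circ(\mathcal C_n)\to0$. Hence $\limsup\mu'(\mathcal C_n)\le1-\mu'(\mathcal E)<1$. ∎

### 5.2 Recovery of the Invariant

For integers $u,v\ge1$, define
$$
T_0^u=0,\qquad T_{n+1}^u=\big(1-(u+\kappa)r_n\big)T_n^u+U_{n+1}-U_n,
$$
$$
\widehat M_n(u,v)=\frac{u+v}{t_nU_{n,o}(1-U_{n,o})}\sum_{k<n}T_k^u(T_k^v)^\top.
$$
These statistics use only the observed inclinations and the step sizes.

Suppose that $\tau<1-\kappa$, which always holds if $\gamma<1$. Then $(\kappa^2-s^2)\Phi(s)$ has no pole on the imaginary axis and tends to $I$ at infinity. Since $\Phi(-s)^\top=\Phi(s)$, partial fractions give
$$
(\kappa^2-s^2)\Phi(s)=I+\Gamma(s)+\Gamma(-s)^\top.
$$
Here $\Gamma$ is rational, vanishes at infinity, and has all its poles in $\{\operatorname{Re}s<0\}$.

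**Theorem 5.2.** If $\tau<1-\kappa$, then $\mu^\circ$-almost surely,
$$
\widehat M_n(u,v)\to I+\Gamma(v)+\Gamma(u)^\top\qquad\text{for all }u,v\ge1.
$$
Among networks with $\tau<1-\kappa$, of all sizes, these limits determine $\Psi$.

*Proof.* We have $U_{n+1}-U_n=r_nI_O(-L\widehat Z_n+\xi_n)$. Hence $(\widehat Z_n,T_n^u,T_n^v)$ satisfies a linear recursion whose drift eigenvalues have real part less than $-\kappa$. The transfer function from $\xi$ to $T^u$ is $sG(s)/(s+u+\kappa)$. Also $\mathbb E[\xi_n\xi_n^\top\mid\mathcal F_n]\to Z_\infty(1-Z_\infty)I$. By Lemma A.5 and Plancherel's theorem,
$$
\widehat M_n(u,v)\to\frac1{2\pi}\int_{\mathbb R}\Big(\frac1{u+i\omega}+\frac1{v-i\omega}\Big)(\kappa^2+\omega^2)\Phi(i\omega)\,d\omega.
$$
Cauchy's formula gives the stated value.

Letting $u\to\infty$ recovers $\Gamma(v)$ at every positive integer $v$. These values determine the rational function $\Gamma$, and hence $\Phi$. By Theorem 3.3, they determine $\Psi$. ∎

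For $\gamma<1$ we have $|\pi|^2=1+2\Gamma_{oo}(0)$. The confidence interval for $Z_\infty$ in [21] uses the variance constant $c^2|\pi|^2/(2\gamma-1)$. On $\mathcal E$, this constant is therefore determined by the record of any single agent.

**Example 1 (Top-down cascade).** In the first example of [21], agent $j\ge2$ follows agent $j-1$ with weight $\alpha\in(0,1]$, and $W$ has a Jordan block of order $N-1$. Observe only agent $N$. For $\gamma<1$, all pairs $(N,\alpha)$ give equivalent laws. For $\gamma=1$, distinct pairs with $N\ge2$ give laws that are singular on $\mathcal E$.

**Example 2 (Two groups).** The second example of [21] has $N_1$ leaders and
$$
W_{11}=\frac{1-\alpha}{N_1}\mathbf 1\mathbf 1^\top+\alpha I,\qquad W_{12}=\frac{1-\beta}{N_1}\mathbf 1\mathbf 1^\top,\qquad W_{22}=\beta I.
$$
Let $\alpha,\beta\in[0,1)$, and observe all the followers. Then $R=N_1^{-1/2}\mathbf 1^\top$, $A=0$ and $P_{HO}=0$, so $\Psi$ does not involve $\alpha$. Hence the leaders' self-reinforcement cannot be consistently estimated from the followers, for any $\gamma$ and $c$.

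On the other hand, for $\gamma<1$,
$$
\omega^2\Phi_{oo}(i\omega)=\frac{\omega^2+(1-\beta)^2/N_1}{\omega^2+(1-\beta)^2}.
$$
On $\mathcal E$, one follower's record therefore determines the number $N_1$ of hidden leaders in this family. It also determines $\beta$ when $N_1\ge2$.

## Appendix: Some Auxiliary Results

**Lemma A.1.** Let $0<b\le\gamma/2$, and let every eigenvalue of $J$ have real part less than $-2\kappa b$. Then there is $\beta>0$ such that, for all $n\ge k\ge0$,
$$
\Big|\prod_{l=k}^{n-1}(I+r_lJ)\Big|\le C\Big(\frac{k+1}{n+1}\Big)^be^{-\beta(t_n-t_k)}.
$$
Suppose also that $x_{n+1}=(I+r_nJ)x_n+r_n(\zeta_n+y_n)$ for $n\ge n_0$, where the $\zeta_n$ are martingale differences bounded by $M$. Let $p\ge2$. If $\|y_n\|_p\le M(n+1)^{-b}$ and $\|x_{n_0}\|_p\le M(n_0+1)^{-b}$, then $\|x_n\|_p\le C(n+1)^{-b}$, with $C$ independent of $n_0$.

*Proof.* The factors commute, $e^{-r_lJ}(I+r_lJ)=I+O(r_l^2)$, and $\sum r_l^2<\infty$. So for some $\beta>0$, the product has norm at most
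$$
C|e^{(t_n-t_k)J}|\le Ce^{-(2\kappa b+2\beta)(t_n-t_k)}.
$$
If $\gamma=1$, then $t_n-t_k=c\log\frac{n+1}{k+1}+O(1)$. If $\gamma<1$, then $b\log\frac{n+1}{k+1}\le C+\beta(t_n-t_k)$, because $nr_n\to\infty$. This proves the first bound.

For the second, solve the recursion and apply Minkowski's and Burkholder's inequalities. Then use $r_k(k+1)^{2b}\le C$ and $\sum_{k<n}r_ke^{-\beta(t_n-t_k)}\le C$. ∎

**Lemma A.2.** Let $\mu$ and $\nu$ be laws of finite-alphabet sequences that charge every cylinder. Let $\mathrm{KL}_n$ be the relative entropy of their conditional laws at step $n+1$. Suppose that $T$ is a stopping time with $\mathbb E_\mu\sum_{n<T}\mathrm{KL}_n\le C_1$. Then every event $\mathcal C\subseteq\{T=\infty\}$ with $\mu(\mathcal C)>0$ satisfies
$$
\nu(\mathcal C)\ge\exp\big(-(C_1+\log2)/\mu(\mathcal C)\big).
$$

*Proof.* Let $\mu^T$ use the conditional laws of $\mu$ before time $T$, and those of $\nu$ from then on. By the chain rule, its relative entropy with respect to $\nu$ is at most $C_1$. Also $\mu^T(\mathcal C)=\mu(\mathcal C)$. Passing to the partition $\{\mathcal C,\mathcal C^c\}$ does not increase relative entropy. Hence $C_1\ge\mu(\mathcal C)\log(1/\nu(\mathcal C))-\log2$. ∎

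**Lemma A.3.** Let $\delta\in(0,1/2)$. For all large $n$, every $z_0\in[0,1]$ and every $z\in[\delta,1-\delta]$, there are $x_1,\dots,x_n\in\{0,1\}$ such that the recursion $z_{k+1}=(1-r_k)z_k+r_kx_{k+1}$ gives $|z_n-z|\le C\bar r_n$.

*Proof.* Choose $x_{k+1}=1$ exactly when $z_k\le z$. Each step then moves toward $z$ by an amount in $[\delta r_k,r_k]$. So $|z_{k+1}-z|\le\max\{|z_k-z|-\delta r_k,\ r_k\}$. Iterating,
$$
|z_n-z|\le\max\Big\{1-\delta t_n,\ \max_{k<n}\big[r_k-\delta(t_n-t_{k+1})\big]\Big\}.
$$
We have $r_k\to0$, $t_n\to\infty$ and $\liminf(t_n-t_{\lceil n/2\rceil})>0$. So for large $n$, only the terms with $k\ge n/2$ can be positive. They are at most $C\bar r_n$. ∎

**Lemma A.4.** If $\gamma<1$, the restriction of $\mu$ to $\mathcal E^c$ is carried by the sequences that are eventually equal to $\mathbf 0$ or eventually equal to $\mathbf 1$. It charges each of them.

*Proof.* By symmetry, it suffices to treat $\mathbf 0$. If all agents choose $0$ after a given finite history, then $|p_n|\le Ce^{-t_n}$. This bound is summable, so that continuation has positive probability.

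It remains to show that only finitely many actions equal $1$ on $\{Z_\infty=0\}$. We use the Robbins–Siegmund theorem [17]. If nonnegative adapted variables satisfy $\mathbb E[y_{n+1}\mid\mathcal F_n]\le(1+a_n)y_n+b_n$, then $y_n$ converges almost surely on $\{\sum(a_n+b_n)<\infty\}$.

Since $\operatorname{Var}(\pi^\top X_{k+1}\mid\mathcal F_k)\le\widetilde Z_k$, the Cauchy–Schwarz inequality gives
$$
\mathbb P(Z_\infty>0\mid\mathcal F_n)\ge\frac{\widetilde Z_n}{\widetilde Z_n+\sum_{k\ge n}r_k^2}.
$$
By Lévy's zero–one law, $\widetilde Z_n=o(nr_n^2)$ on $\{Z_\infty=0\}$.

Write $\widetilde Z_{n+1}=\widetilde Z_n(1+\rho_n)$. Since $\mathbb E[\rho_n\mid\mathcal F_n]=0$,
$$
\mathbb E\big[\sqrt{1+\rho_n}\mid\mathcal F_n\big]=1-\tfrac12\mathbb E\big[(\sqrt{1+\rho_n}-1)^2\mid\mathcal F_n\big].
$$
With conditional probability at least $\widetilde Z_n$, some agent in the support of $\pi$ chooses $1$. If $\widetilde Z_n$ is small, this makes $\rho_n\ge c_1r_n/\widetilde Z_n$ for a constant $c_1>0$. The last display is then at most
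$$
1-c_2\min\{r_n,\ r_n^2/\widetilde Z_n\},\qquad c_2>0.
$$
On $\{Z_\infty=0\}$, this is eventually less than $1-3/n$. Applying [17] to $n^2\widetilde Z_n^{1/2}$ gives $\widetilde Z_n=O(n^{-4})$ on that event.

Let $\mathcal D=\{j:\pi_j=0\}$, and put $y_n=\mathbf 1^\top(I-P_{\mathcal D\mathcal D})^{-1}Z_{n,\mathcal D}$. The matrix $P_{\mathcal D\mathcal D}$ has spectral radius less than one, so $y_n$ is comparable to $|Z_{n,\mathcal D}|$. By (4.1),
$$
\mathbb E[y_{n+1}\mid\mathcal F_n]\le(1-c_3r_n)y_n+C\widetilde Z_n,\qquad c_3>0.
$$
Applying [17] to $n^2y_n$ gives $y_n=O(n^{-2})$ on $\{Z_\infty=0\}$. Thus $\sum|p_n|<\infty$ there, and the conditional Borel–Cantelli lemma finishes the proof. ∎

The last lemma is a quadratic strong law of a type known in stochastic approximation [15]. We include a proof because the limiting covariance here is random.

**Lemma A.5.** Let $x_{n+1}=(I+r_nJ)x_n+r_n\zeta_n$, where $x_0$ is deterministic and every eigenvalue of $J$ has real part less than $-\kappa$. Suppose that the $\zeta_n$ are uniformly bounded martingale differences with $\mathbb E[\zeta_n\zeta_n^\top\mid\mathcal F_n]\to\Xi$ almost surely. Then, almost surely,
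$$
S_n:=\frac1{t_n}\sum_{k<n}x_kx_k^\top\to\int_0^\infty e^{t(J+\kappa)}\,\Xi\,e^{t(J+\kappa)^\top}dt.
$$

*Proof.* By Lemma A.1, $y_n=x_nx_n^\top/\bar r_n$ is bounded in $L^2$. Let $\mathcal L(S)=(J+\kappa)S+S(J+\kappa)^\top$, which is an invertible linear map. By (2.1),
$$
y_{n+1}-y_n=\mathcal L(x_nx_n^\top)+r_n\mathbb E[\zeta_n\zeta_n^\top\mid\mathcal F_n]+d_n+O\big(\theta_n(|x_n|^2+r_n)\big),
$$
where the $d_n$ are martingale differences with $\|d_n\|_2^2\le Cr_n$.

Take a subsequence $n_j$ with $t_{n_j}\sim j^2$. Along it, $y_n/t_n\to0$ and $t_n^{-1}\sum_{k<n}d_k\to0$ almost surely, by Chebyshev's inequality and the Borel–Cantelli lemma. Summing the display and using $\theta_n\to0$ gives
$$
\mathcal L(S_{n_j})+\Xi=o(1+\operatorname{tr}S_{n_j}).
$$
Hence $S_{n_j}\to-\mathcal L^{-1}(\Xi)$, which is the stated integral. The matrices $t_nS_n$ increase in the positive semidefinite order, and $t_{n_{j+1}}/t_{n_j}\to1$. So the full sequence converges. ∎
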